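# The Exponent of Approximating Maximum Nash Welfare for Few Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the time needed to approximate the maximum Nash welfare (MNW) grows with the accuracy, when $m$ indivisible goods are allocated to a fixed number $n$ of asymmetric agents with additive valuations. The known FPTAS maintains a grid of utility vectors, and its running time grows as $(1/\varepsilon)^{n-1}$ even after standard optimizations. We ask what the right exponent is.

We show that half of it suffices. For arbitrary entitlements, a $(1-\varepsilon)$-approximation can be computed in time $\tilde O(m^n\varepsilon^{-(n-1)/2})$, and also in time $\tilde O(m\,\varepsilon^{-(n+1)/2})$. The second algorithm can output a list of $\tilde O(\varepsilon^{-(n-1)/2})$ allocations that serves all entitlements at once.

Under the Strong Exponential Time Hypothesis (SETH), we show that the exponent must be at least $(1/2-o(1))n$ as $n$ grows, even for symmetric agents with identical valuations. For two agents, the exponent $1/2$ is optimal. Under the same hypothesis, our reduction shows that egalitarian welfare requires exponent $(1-o(1))n$, and that Bin Packing with $n$ bins of capacity $W$ requires time $W^{(1-o(1))n}$.

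## 1 Introduction

The Nash welfare of an allocation is the geometric mean of the agents' utilities, weighted by their entitlements. For additive valuations, maximizing it gives an allocation that is Pareto optimal and nearly envy-free, for both symmetric [7] and asymmetric agents [8]. When the number of agents is part of the input, the problem is APX-hard [20], and research has concentrated on constant-factor approximations [14, 24]. Approximation schemes exist for identical valuations and for few agent types [15, 18, 23].

Many applications involve only a few agents. For a fixed number $n$ of symmetric agents with additive valuations, Nguyen et al. [22] gave an FPTAS. Garg, Husić, Murhekar and Végh [15] extended it to asymmetric agents. Their dynamic program keeps one utility vector in each cell of a multiplicative grid, and its stated running time grows as $(1/\varepsilon)^{2n}$. Indexing the cells directly, and keeping only the best utility of the last agent, reduces the exponent to $n-1$.

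This method uses little about the objective, and it works equally well for egalitarian welfare, the minimum utility. Nash welfare, unlike the minimum, is smooth. This suggests the following question.

> *What is the smallest exponent of $1/\varepsilon$ in an FPTAS for $n$ agents? Is Nash welfare cheaper to approximate than egalitarian welfare?*

Our first result is an FPTAS with exponent $(n-1)/2$. Its dependence on $m$ is $m^n$, and a variant has near-linear dependence on $m$ with exponent $(n+1)/2$. Both work on a grid whose spacing is proportional to $\sqrt\varepsilon$.

Square roots of this kind are familiar from the approximation of convex bodies [12], and from $\varepsilon$-kernel algorithms [3, 9]. They also appear in the PTAS of Chen, Tao and Verschae [10] for $\ell_q$-norm load balancing on identical machines. The difficulty here is that the direction in which rounding is harmless depends on the unknown optimum. We resolve it by storing sampled Moreau envelopes [21] in place of utility vectors.

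Our second result is that, under SETH, the coefficient $1/2$ of $n$ cannot be improved. The proof reduces satisfiability to partitioning integers into $n$ parts of equal sum $W$. For two parts, a tight lower bound follows from the Subset Sum theorem of Abboud et al. [1]. For Bin Packing with $n$ bins, under the Exponential Time Hypothesis, Jansen et al. [19] excluded time $(mW)^{o(n/\log n)}$, and Bringmann, Dürr and Węgrzycki [6] excluded time $2^{o(m)}W^{o(n)}$. The latter work also gives SETH-tight bounds for several other scheduling problems.

These Bin Packing bounds leave the coefficient of $n$ undetermined, so they cannot distinguish the two welfare objectives. We obtain $W^{(1-o(1))n}$ under SETH. As in [1], we check consistency with Behrend's convexity argument [5]. The additional task is to spread a formula over $n$ bins while using almost every bit of every load.

Table 1 summarizes the results. Under SETH, the best exponent is asymptotically $n/2$ for Nash welfare and $n$ for egalitarian welfare.

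| Objective and instances | Exponent of $1/\varepsilon$ | Dependence on $m$ | Source |
|---|---|---|---|
| Nash, additive, asymmetric | $2n$ (or $n-1$ after optimization) | $m^{O(n)}$ | [15] |
| Nash, additive, asymmetric | $(n-1)/2$ | $m^n$ | **Thm 1** |
| Nash, additive, asymmetric | $(n+1)/2$ | $m$ | **Thm 2** |
| Nash, identical, symmetric | at least $(1/2-o(1))n$ | any $2^{o(m)}$ | **Thm 4** |
| Egalitarian, identical | at least $(1-o(1))n$ | any $2^{o(m)}$ | **Cor 1** |

*Table 1: Approximation schemes for $n$ agents. Logarithmic factors are omitted, and the lower bounds assume SETH.*

## 2 Preliminaries

**Problem instance.** There are $n\ge2$ agents and a set $M=[m]$ of goods. Agent $i$ has a rational weight $\eta_i>0$ and an additive valuation $v_i(S)=\sum_{j\in S}v_{ij}$, where $v_{ij}\in\{0,\dots,V\}$. The agents are *symmetric* if their weights are equal.

We treat $n$ as a constant. The notation $\tilde O$ hides factors depending only on $n$ and factors $\log^{O(n)}(mV/\varepsilon)$. We do not count the time to read and normalize the weights.

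**Maximum Nash welfare.** An allocation $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)$ is a partition of $M$, and
$$\mathsf{NW}(\mathbf x)=\Big(\prod_i v_i(\mathbf x_i)^{\eta_i}\Big)^{1/\sum_i\eta_i}.$$
We fix an MNW allocation $\mathbf x^*$. For $\varepsilon\in(0,1)$, an allocation $\mathbf x$ is a $(1-\varepsilon)$-approximation if $\mathsf{NW}(\mathbf x)\ge(1-\varepsilon)\mathsf{NW}(\mathbf x^*)$. We assume $\mathsf{NW}(\mathbf x^*)>0$, since otherwise every allocation qualifies.

**Weak weighted envy-freeness.** The allocation $\mathbf x^*$ is weakly weighted envy-free up to one good (wwEF1) [8]. We use one case of this property: if $\eta_i\ge\eta_k$, then
$$v_i(\mathbf x^*_k\setminus\{j\})\le \frac{\eta_k}{\eta_i}\,v_i(\mathbf x_i^*)\quad\text{for some }j\in\mathbf x_k^*. \tag{1}$$

**Strong Exponential Time Hypothesis.** SETH [16] states that for every $\gamma>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\gamma)N})$.

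We also use the Sparsification Lemma [17]. For all $k$ and $\beta>0$ there is a $C$ with the following property. Every $k$-CNF on $N$ variables can be written, in time $2^{\beta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\beta N}$ $k$-CNFs on the same variables, each with at most $CN$ clauses.

## 3 A Faster FPTAS for Constantly Many Agents

In this section we prove:

**Theorem 1.** *For every fixed $n$, a $(1-\varepsilon)$-approximate MNW allocation for $n$ asymmetric agents with additive valuations can be computed deterministically in time $\tilde O(m^n\varepsilon^{-(n-1)/2})$.*

One might first try the usual dynamic program on a grid of spacing about $\sqrt\varepsilon$. However, two vectors in the same cell can differ in welfare by about $\sqrt\varepsilon$. If the gradient of the objective at the optimum were known, we could keep the vector that is best in that direction and lose only a second-order term. Guessing the gradient accurately enough takes about $\varepsilon^{-(n-1)/2}$ trials, which cancels the saving.

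We instead allow a utility vector to move to any grid point at a quadratic cost. For each possible gradient, there is a displacement at which the marginal cost equals that gradient. Near this displacement, the first-order rounding errors telescope. One table therefore serves all gradients.

### 3.1 Key Definitions

Relabel the agents so that $\eta_n$ is the largest weight, and let $d=n-1$. For each $i$, guess the power of two $U_i$ with $v_i(\mathbf x_i^*)\le U_i<2v_i(\mathbf x_i^*)$. There are $\tilde O(1)$ joint guesses, and the analysis concerns the correct one. Define additive valuations $\bar v_i$ by
$$\bar v_{ij}=\min\{v_{ij}/U_i,\,1\}.$$
Then $\bar v_i(S)\le v_i(S)/U_i$ for every $S$, with equality for $S=\mathbf x_i^*$.

**Definition 1** (Profile). The *profile* of an allocation $\mathbf x$ of a set $S\subseteq M$ is the pair $(p,a)$, where $p=(\bar v_i(\mathbf x_i))_{i\le d}$ and $a=\bar v_n(\mathbf x_n)$. We write $(p^*(S),a^*(S))$ for the profile of $\mathbf x^*$ restricted to $S$, and $(p^*,a^*)$ when $S=M$.

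All entries of $(p^*,a^*)$ lie in $(1/2,1]$. By (1) and the truncation, $\bar v_n(\mathbf x_k^*)\le2$ for every $k$. Hence every profile has $a\le2n$.

Let $\theta_i=\eta_i/\eta_n\le1$, and define $g\in[0,2]^d$ by $g_i=\theta_i a^*/p_i^*$. This vector is used only in the analysis. We first show that any profile above a certain paraboloid is nearly optimal.

**Lemma 1.** *Let an allocation of $M$ have profile $(p^*+w,a)$. Suppose that, for some $0\le e\le1/4$,*
$$a+g\cdot w-100n^2\|w\|_2^2\ \ge\ a^*-e.$$
*Then its Nash welfare is at least $(1-4e)\mathsf{NW}(\mathbf x^*)$.*

*Proof.* Suppose $\|w\|_2>1/(4\sqrt n)$. Then $g\cdot w\le2\sqrt n\|w\|_2\le8n\|w\|_2^2$. The left-hand side is therefore at most $2n-(100n^2-8n)/(16n)<0$, a contradiction. So $\|w\|_2\le1/(4\sqrt n)$, and the numbers $y_i=w_i/p_i^*$ satisfy $\sum_i|y_i|\le1/2$.

Put $\varphi=a^*\prod_{i\le d}(1+y_i)^{-\theta_i}$ and $t=\sum_i\theta_i(-y_i+y_i^2)$. Then $|t|\le\frac32\sum_i|y_i|\le1$. We use $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, and $\exp(t)\le1+t+t^2$ for $|t|\le1$. These give
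$$\varphi\le a^*\Big(1-\sum_i\theta_iy_i+3n\sum_iy_i^2\Big)\le a^*-g\cdot w+12n\|w\|_2^2\le a+e.$$
Also $\varphi\ge a^*(1-\sum_i\theta_iy_i)\ge1/4$. Hence $a/\varphi\ge1-4e$. The ratio of the allocation's Nash welfare to the optimum is at least $(a/\varphi)^{\eta_n/\sum_i\eta_i}\ge1-4e$. ∎

Let $\kappa=1600n^2$, and let $\delta$ be the largest power of two with $\delta^2\le\varepsilon/(224n\kappa)$. For $\sigma\in\mathbb R_{>0}^d$, define
$$Q_\sigma(y)=\kappa\sum_{i\le d}y_i^2/\sigma_i.$$
We also set $Q_0(0)=0$. By the Cauchy–Schwarz inequality,
$$Q_{\sigma+\tau}(y+y')\le Q_\sigma(y)+Q_\tau(y'). \tag{2}$$

**Definition 2** (Table). A *grid* is a product of $d$ finite arithmetic progressions starting at $0$. A *table of width $\sigma$* for $S\subseteq M$ is a function $F$ from a grid to $\mathbb Q\cup\{-\infty\}$. Each finite entry $F(z)$ comes with a *witness*, which is an allocation of $S$ whose profile $(p,a)$ satisfies
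$$a-Q_\sigma(z-p)\ge F(z).$$
The *empty table* has $S=\emptyset$, width $0$, and the single entry $F(0)=0$.

A witness is stored as its vector of true utilities, together with pointers to the witnesses from which it was built. Lowering entries preserves the definition. So does taking the pointwise maximum of tables with the same set, width and grid. We need two further operations.

**Definition 3** (Blur and merge).

- Let $F$ be a table for $S$, and let $(p',a')$ be the profile of an allocation of a set $S'$ disjoint from $S$. The set $S'$ may be empty. The *blur* of $F$ by $\tau\in\mathbb R^d_{>0}$, adding this allocation, is defined on any chosen grid by
$$F'(z')=\max_z\ \{F(z)+a'-Q_\tau(z'-z-p')\}.$$
- Let $F_1,F_2$ be tables for disjoint sets on a common grid. Their *merge* is defined on that grid by
$$F(z)=\max_{z^1+z^2=z}\{F_1(z^1)+F_2(z^2)\}.$$

In both cases, the new witness combines the allocations that attain the maximum.

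**Lemma 2.** *Blurring a table of width $\sigma$ by $\tau$ gives a table of width $\sigma+\tau$. If both grids have $O(K)$ points per coordinate, this takes $O(K^d)$ arithmetic operations. Merging tables of widths $\sigma^1$ and $\sigma^2$ gives a table of width $\sigma^1+\sigma^2$.*

*Proof.* The witness inequalities follow from (2). Since $Q_\tau$ is separable, a blur can be computed one coordinate at a time. On each grid line, we must evaluate the upper envelope of $O(K)$ translates of one parabola at $O(K)$ sorted points. After subtracting the common quadratic term, this is an envelope of lines sorted by slope, so it takes $O(K)$ operations. This is the distance transform of [13]. ∎

We now measure how well a table represents $\mathbf x^*$. Let $\xi=g/(2\kappa)$, and write $\sigma\xi$ for the coordinatewise product. Expanding the square gives
$$Q_\sigma(\sigma\xi+r)=Q_\sigma(\sigma\xi)+g\cdot r+Q_\sigma(r). \tag{3}$$
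The term $Q_\sigma(\sigma\xi)=\kappa\sum_i\sigma_i\xi_i^2$ is linear in $\sigma$.

**Definition 4** (Offset and loss). The *ideal point* of a table $F$ of width $\sigma$ for $S$ is $p^*(S)+\sigma\xi$. The *offset* of a grid point $z$ is $r=z-p^*(S)-\sigma\xi$. The table has *loss at most $e$ at $z$* if
$$F(z)\ge a^*(S)-Q_\sigma(\sigma\xi)-g\cdot r-e. \tag{4}$$

The empty table has offset and loss zero. The next lemma shows that only second-order errors accumulate.

**Lemma 3.**

1. *Suppose $F$ has loss at most $e$ at a point with offset $r$. Blur $F$ by $\tau$, adding the restriction of $\mathbf x^*$ to $S'$. At a new grid point with offset $r'$, the loss is at most $e+Q_\tau(r'-r)$.*
2. *Suppose $F_1,F_2$ have losses at most $e_1,e_2$ at points $z^1,z^2$ with offsets $r^1,r^2$, and $z^1+z^2$ lies on their common grid. In the merge, $z^1+z^2$ has offset $r^1+r^2$ and loss at most $e_1+e_2$.*

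*Proof.* For the first part, the two points satisfy $z'-z-p^*(S')=\tau\xi+(r'-r)$. By (3),
$$F'(z')\ge F(z)+a^*(S')-Q_\tau(\tau\xi)-g\cdot(r'-r)-Q_\tau(r'-r).$$
Substituting (4) for $F(z)$ cancels the terms $g\cdot r$ and proves the claim. For the second part, add the two inequalities (4). ∎

**Lemma 4.** *Let $F$ be a table for $M$ whose width satisfies $0<\sigma_i\le8$ for all $i$. Suppose it has loss at most $e\ge 0$ at a point $z$ with offset $r$, and $e+Q_\sigma(r)\le28n\kappa\delta^2$. Then the witness at $z$ is a $(1-\varepsilon/2)$-approximation.*

*Proof.* Let the witness have profile $(p^*+w,a)$. Then $z-(p^*+w)=\sigma\xi+(r-w)$. The witness inequality, (3) and (4) give
$$a+g\cdot w-Q_\sigma(r-w)\ge a^*-e.$$
Moreover,
$$Q_\sigma(r-w)\ge\tfrac12Q_\sigma(w)-Q_\sigma(r)\ge100n^2\|w\|_2^2-Q_\sigma(r).$$
So Lemma 1 applies with error $e+Q_\sigma(r)\le\varepsilon/8$. ∎

### 3.2 The FPTAS

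**Algorithm 1** (FPTAS with exponent $(n-1)/2$)

**Input:** An instance in which $\eta_n$ is the largest weight, and $\varepsilon\in(0,1)$.
**Output:** An allocation.

1. Let $G=\{0,\delta/m,2\delta/m,\dots,2\}^d$ and $\tau=(1/m,\dots,1/m)$.
2. For each guess $(U_1,\dots,U_n)$, start with the empty table $F_0$. For $j=1,\dots,m$:
   - For each agent $i$, blur $F_{j-1}$ by $\tau$ onto $G$, adding the allocation that gives $j$ to $i$.
   - Let $F_j$ be the pointwise maximum of these $n$ tables.
3. Evaluate $\ln\mathsf{NW}$ to within $\varepsilon/4$ for all witnesses of all the tables $F_m$, and return the best one.

*Proof of Theorem 1.* Consider the correct guess. The table $F_j$ has width $j\tau$, so its ideal point lies in $[0,2]^d$. Round this point down to $G$. The resulting offset $r^j$ has entries in $[-\delta/m,0]$.

One of the $n$ blurs in step $j$ agrees with $\mathbf x^*$. By Lemma 3, the loss at the rounded points grows in that step by at most
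$$Q_\tau(r^j-r^{j-1})\le\kappa d\delta^2/m.$$
The final table has width $\sigma=(1,\dots,1)$ and loss at most $\kappa d\delta^2$. Also $Q_\sigma(r^m)\le\kappa d\delta^2$. By Lemma 4, one of its witnesses is a $(1-\varepsilon/2)$-approximation. Step 3 loses at most a further factor $\exp(-\varepsilon/2)$, so the output is a $(1-\varepsilon)$-approximation.

The grid has $O((m/\sqrt\varepsilon)^{n-1})$ points, and each guess requires $nm$ blurs. The table entries have a common denominator and bit length $O(\log(mV/\varepsilon))$. Lemma 2 now gives the running time. ∎

### 3.3 Extensions

We first reduce the dependence on the number of goods.

**Theorem 2.** *For every fixed $n$, a $(1-\varepsilon)$-approximate MNW allocation for $n$ asymmetric agents with additive valuations can be computed deterministically in time $\tilde O(m\,\varepsilon^{-(n+1)/2})$.*

We combine the goods along a balanced binary tree and identify each node with its set of goods. Each good lies in at most $H=\lceil\log_2m\rceil+1$ nodes. A node that contributes little to an agent needs a fine grid in that coordinate, but only over a short range. Since we do not know the contributions, we try all scales.

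A *scale* is a vector $\tau\in\mathbb R^n$ whose entries are powers of two in $[1/(2mH),2]$. Write $|\tau|=\sum_{i\le n}\tau_i$. When $\tau$ is used as a width, its last coordinate is ignored. Its grid is
$$G_\tau=\prod_{i\le d}\{0,\delta\tau_i,2\delta\tau_i,\dots,10H\tau_i\}.$$
To *quantize* a table at scale $\tau$, round its entries down to multiples of $\delta^2|\tau|$. Then cap them at $14H|\tau|$, and replace entries below $-14H|\tau|$ by $-\infty$.

**Algorithm 2** (Near-linear dependence on $m$)

For each guess $(U_1,\dots,U_n)$, process the tree from the leaves upward.

1. At a leaf $\{j\}$, for each scale $\tau$, blur the empty table by $\tau$ onto $G_\tau$, once for each recipient of $j$. Keep the pointwise maximum.
2. At an internal node, consider every scale $\tau$ and every pair of tables of the two children, with widths $\sigma^1,\sigma^2$.
   - Set $\hat\sigma_i^k=\tau_i(\lceil\sigma_i^k/\tau_i\rceil+1)$ for $k=1,2$. Skip this choice if $\hat\sigma_i^1+\hat\sigma_i^2>8H\tau_i$ for some $i\le d$.
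   - Blur the table of child $k$ by $\hat\sigma^k-\sigma^k$ onto $G_\tau$, adding no goods.
   - Quantize both results at scale $\tau$, and merge them.
3. At each node, replace tables of equal scale and width by their pointwise maximum.

Finally, select among the witnesses at the root as in Algorithm 1.

*Proof of Theorem 2.* Consider the correct guess. For a node $S$ and $i\in[n]$, let
$$s_i(S)=\bar v_i(\mathbf x_i^*\cap S)+|S|/m\in[1/m,2].$$
Let $\tau_i(S)$ be the power of two in $(s_i(S)/(2H),\,s_i(S)/H]$. It does not decrease from a child to its parent. Let $T_i(S)$ be the sum of $\tau_i(S')$ over all nodes $S'$ in the subtree of $S$, including $S$. Since $s_i$ is additive and each good lies in at most $H$ nodes,
$$T_i(S)\le s_i(S)<2H\tau_i(S). \tag{5}$$

We claim that each node $S$ has a table of scale $\tau(S)$, and a point of that table, whose width, offset and loss satisfy
$$\tau_i(S)\le\sigma_i\le4T_i(S),\qquad -2\delta\tau_i(S)\le r_i\le0,\qquad e\le10\kappa\delta^2\sum_{i\le n}T_i(S). \tag{6}$$
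Write $\tau=\tau(S)$. If $\sigma_i\le4T_i(S)$, then coordinate $i$ of the ideal point is at most $5s_i(S)<10H\tau_i$. So the ideal point lies within the range of $G_\tau$.

At a leaf, round the ideal point down. By Lemma 3 the loss is at most $\kappa\delta^2|\tau|$, and (6) holds.

At an internal node, take the two child tables given by induction. Each blur increases coordinate $i$ of the width by an amount in $[\tau_i,2\tau_i)$. The merged width therefore satisfies (6), and by (5) this choice is not skipped.

Round the ideal points of the two blurred tables down to $G_\tau$. The sum of the rounded points is at most the ideal point of the merge. It thus lies on $G_\tau$, and its offset satisfies (6). In each blur, the old and new offsets differ by at most $2\delta\tau_i$ in coordinate $i$. Each blur therefore adds at most $4\kappa\delta^2|\tau|$ to the loss.

Next consider quantization at these two points. By (5) and the choice of $\delta$, the four terms on the right of (4) have absolute values at most $2H|\tau|$, $8H|\tau|$, $2|\tau|$ and $H|\tau|$, respectively. The guaranteed value thus lies in $[-13H|\tau|,13H|\tau|]$, so quantization adds at most $\delta^2|\tau|$ to each loss. By Lemma 3, the total new loss at $S$ is at most $(8\kappa+2)\delta^2|\tau|$. This proves (6).

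At the root, $T_i(M)\le2$. Hence $\sigma_i\le8$, $e\le20n\kappa\delta^2$ and $Q_\sigma(r)\le8n\kappa\delta^2$. Lemma 4 gives the approximation guarantee.

For the running time, there are $O(m)$ nodes, each with $\tilde O(1)$ tables of $O((H/\delta)^d)$ entries. A quantized table takes $O(H/\delta^2)$ different values. Its finite entries can therefore be viewed as a subset of an integer box of volume
$$R=O\big((H/\delta)^d\cdot H/\delta^2\big)=\tilde O(\varepsilon^{-(n+1)/2}).$$
A merge can be read off from the sumset of two such subsets, which we encode as sets of integers of size $O(R)$. This sumset, with one representation of each element, can be computed deterministically in time $R\log^{O(1)}R$ by Boolean convolution with witnesses [2, 4]. Quantization also keeps all bit lengths logarithmic. ∎

The tables depend on the weights only through the choice of agent $n$. This gives our second extension, for which the exponent $(n-1)/2$ is tight for every $n$ without any hypothesis. The resulting list is an analogue, for logarithmic utilities, of an approximate convex Pareto set [11].

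**Theorem 3.** *For fixed $n$ and additive valuations, one can compute in time $\tilde O(m\,\varepsilon^{-(n+1)/2})$ a list of $\tilde O(\varepsilon^{-(n-1)/2})$ allocations that contains a $(1-\varepsilon)$-approximation for every weight vector. For all sufficiently small $\varepsilon$, some instance with identical valuations requires a list of size $\Omega(\varepsilon^{-(n-1)/2})$.*

*Proof.* Run Algorithm 2 with each agent in the role of agent $n$, and list all witnesses at the roots. The preceding analysis applies to each weight vector separately.

For the lower bound, take $m=\lfloor1/(2\sqrt\varepsilon)\rfloor$ goods of value $1$. Consider the $\binom{m-1}{n-1}$ weight vectors whose entries are positive multiples of $1/m$ summing to $1$. If agent $i$ receives $m\pi_i$ goods, the ratio to the optimum is $\exp(-\sum_i\eta_i\ln(\eta_i/\pi_i))$. When $\pi\ne\eta$, we have $\|\pi-\eta\|_1\ge2/m$. Pinsker's inequality then bounds the ratio by $\exp(-8\varepsilon)<1-\varepsilon$. So each of these weight vectors needs its own allocation. ∎

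## 4 Lower Bound for Identical Agents

We now show that a single weight vector is asymptotically as expensive.

**Theorem 4.** *Assume SETH, and let $\gamma\in(0,1/2)$. For every sufficiently large fixed $n$, no algorithm computes a $(1-\varepsilon)$-approximate MNW allocation in time*
$$2^{o(m)}(\log V)^{O(1)}(1/\varepsilon)^{(1/2-\gamma)n},$$
*even for symmetric agents with identical additive valuations. For $n=2$, the same holds with exponent $1/2-\gamma$.*

In *$n$-way Partition*, we are given positive integers with sum $nW$ and must decide whether they can be split into $n$ bins of load $W$. The main step is the following reduction.

**Theorem 5.** *For all $k$ and $\zeta>0$, the following holds for every sufficiently large fixed $n$. Given a $k$-CNF on $N$ variables, one can produce in time $2^{\zeta N}\mathrm{poly}(N)$ a collection of $n$-way Partition instances, each with $O(N)$ integers and*
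$$W\le2^{(1+\zeta)N/n}\mathrm{poly}(N),$$
*such that the formula is satisfiable if and only if one of the instances is solvable.*

We group the variables into short words, and represent each word by a token. The bin receiving the token determines the value of the word. Each clause becomes an item that must share a bin with a token certifying that the clause is true.

An item has the same size in every bin, so a clause item also carries information about its other variables. We arrange that this unwanted information occupies only a small fraction of the bin's digits, which we can afford to guess.

### 4.1 Arranging the Variables

Fix a small $\beta\in(0,1/2)$. To *branch* on a choice means to continue the construction for every possibility. After fixing variables, we delete satisfied clauses and false literals, and discard the branch if a clause becomes empty. We may assume that $N$ is large.

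Apply the Sparsification Lemma. Then branch on the at most $\beta N$ variables that occur more than $kC/\beta$ times. This gives at most $2^{2\beta N}$ formulas. For a constant $\Delta=\Delta(k,\beta)$, every variable now occurs in at most $\Delta$ clauses and shares a clause with at most $\Delta$ other variables.

For each variable $x$, fix an ordered list of these neighbors, padded to length $\Delta$ with fresh dummy objects. Let $L\ge\Delta/\beta$ be a power of two. Given a coloring of all variables and dummies by $[L]$, the *signature* of $x$ is the sequence in $[L]^\Delta$ of colors on its list.

**Lemma 5.** *One can find in polynomial time a coloring under which each pair of a color and a signature belongs to at most $(1+\beta)N/L^{\Delta+1}$ variables.*

*Proof.* Draw the coloring from a $(2\Delta+2)$-wise independent family of polynomial size. The pair belonging to $x$ is uniformly distributed. It is independent of the pair belonging to $y$ for all but $(\Delta+1)^2$ variables $y$. Each count therefore has mean $N/L^{\Delta+1}$ and variance $O(N)$. There are constantly many counts, so by Chebyshev's inequality some member of the family works. We try them all. ∎

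At most $(1+\beta)(\Delta/L)N\le2\beta N$ variables have their own color in their signature. Branch on these variables. The remaining variables have the following property.

> **(P)** The color of $x$ does not occur in its signature. The color of every other variable sharing a clause with $x$ does.

Choose a large constant $h$, depending on $\Delta$ and $\beta$, and set
$$b=h^2,\qquad E=2^h,\qquad D=2^b=E^h,\qquad \lambda=\Delta b.$$

A *team* consists of $D$ bins. For each signature, create $\rho=\lfloor(n-1)/(L^\Delta D)\rfloor$ teams. These use $n'=\rho L^\Delta D$ bins, and $n'\ge(1-\beta)n$ once $n\ge L^\Delta D/\beta$. One remaining bin is the *dump*. Any other bins are *idle*, and no item will be allowed in them. A color is *active* for a team if it does not occur in the team's signature.

A *word* is a sequence of $b$ variables, and a *block* consists of $D$ words. For each of its active colors, a team receives
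$$q=\left\lceil\frac{(1+\beta)N}{Lbn'}\right\rceil$$
blocks, numbered $1,\dots,q$. Place each variable in one block of its own color, in a team of its own signature. By Lemma 5 there is enough room. Fill unused positions with new variables that occur in no clause.

For each block, branch on the multiset of values of its $D$ words. Distribute these $D$ strings of $\{0,1\}^b$, in sorted order, among the $D$ bins of the team. The string given to a bin is its *label* for the block. A block has $\binom{2D-1}{D}\le4^D$ possible multisets. For $b\ge4/\beta$, the total number of choices is therefore at most
$$4^{n'Lq}\le2^{\beta N+O(1)}.$$

### 4.2 The Reduction

We first use items whose sizes are vectors. A vector has one *slot* for each pair in $[L]\times[q]$, and each slot has $h+3$ coordinates. A block uses the slot given by its color and number. Blocks of different teams may use the same slot.

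Index the words $w$ of each block by distinct vectors $c_w\in\{0,\dots,E-1\}^h$. Define
$$
\begin{aligned}
t&=(\lambda E,\dots,\lambda E,\ \lambda hE^2,\ \lambda,\ 1),\\
\mathrm{mark}(w)&=(c_w,\ \|c_w\|_2^2,\ 1,\ 0),\\
\mathrm{token}(w)&=t-\lambda\cdot\mathrm{mark}(w).
\end{aligned}
$$
Marks and tokens are nonnegative and coordinatewise at most $t$. The following is Behrend's argument [5] in the form we need.

**Lemma 6.** *If a multiset of marks and tokens from one block sums to $t$, then it consists of $\mathrm{token}(w)$ and $\lambda$ copies of $\mathrm{mark}(w)$ for a single word $w$.*

*Proof.* The last two coordinates force exactly one token, say that of $w$, and exactly $\lambda$ marks, say those of $w_1,\dots,w_\lambda$. The other coordinates give $\sum_jc_{w_j}=\lambda c_w$ and $\sum_j\|c_{w_j}\|_2^2=\lambda\|c_w\|_2^2$. Hence $\sum_j\|c_{w_j}-c_w\|_2^2=0$. ∎

We create the following $O(N)$ items. Marks and tokens are always written in the slot of their word's block.

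- For each word $w$, there is one *token item* of size $\mathrm{token}(w)$. It is allowed in the bins of the word's team.
- For each word $w$, there are $\lambda$ *filler items* of size $\mathrm{mark}(w)$. They are allowed in the bins of the word's team and in the dump.
- For each clause, there is one *clause item*. Its size is the sum, over the clause's variables, of the marks of their words. It is allowed in a bin if some variable $x$ of the clause belongs to the bin's team, and the bin's label for the block of $x$, read at the position of $x$ in its word, makes the literal on $x$ true.

**Definition 5** (Valid packing). An assignment of all items to bins is *valid* if every item is in an allowed bin, and every team bin has total $t$ in every slot of an active color.

**Lemma 7.** *The formula is satisfiable if and only if some choice of labels admits a valid packing.*

*Proof.* Suppose we have a satisfying assignment, and choose the labels from its word values. In each block, match the words bijectively to bins whose labels equal their values, and place the tokens accordingly. For each clause, choose a true literal and put the clause item with the token of that literal's word. This bin is allowed.

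By (P), the marks of the clause's other variables lie in slots of inactive colors. So an active slot of a bin contains one token and at most $\Delta b=\lambda$ marks, all of the same word. Add fillers of that word until there are $\lambda$ marks, and put the unused fillers in the dump. This packing is valid.

Conversely, take a valid packing. Give each word the value equal to the label, for its block, of the bin holding its token. Consider a team bin. All its tokens and fillers belong to its team. Each of its clause items is allowed through some variable $x$ of the team. By (P), the mark for $x$ is that item's only contribution to active slots.

Every active slot of the bin therefore contains only marks and tokens from the team's own block in that slot. By Lemma 6, the bin holds the token of the word containing $x$. So the value of $x$ is read from this bin's label, and the clause is true. ∎

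It remains to turn vectors into integers. Padding every coordinate against carries would use too many bits. We use a digit sum to exclude carries instead.

**Lemma 8.** *Fix a mixed-radix system with all radices at least $2$. Let $\bar t$ be the vector whose digits are each one less than their radix. If a nonnegative integer vector $y$ has the same numerical value and the same coordinate sum as $\bar t$, then $y=\bar t$.*

*Proof.* Perform carries in $y$ until each entry is below its radix. No carry leaves the last position, since the value of $y$ is below the product of the radices. The result is $\bar t$, by uniqueness of the representation. Each carry strictly decreases the coordinate sum, so no carry was performed. ∎

*Proof of Theorem 5.* Let $B=\prod_{j=1}^{h+3}(t_j+1)$. For sufficiently large $h$,
$$\log_2B=h^2+O(h\log(\Delta h))\le(1+\beta)b.$$
Describe each item by the following $2L+n$ additive *statistics*:

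- for each color, the numerical value of its $q$ slots, using radix $t_j+1$ at coordinate $j$ of each slot;
- for each color, the sum of all coordinates in its $q$ slots;
- for each bin, a flag that is $1$ if the item is forbidden there and $0$ otherwise.

Summed over all items, each statistic of the first kind is $O(NB^q)$, and each of the others is $O(N)$. By Lemma 8, a packing is valid exactly when every bin has total zero in its own flag, and every team bin has the two prescribed totals for each active color.

Branch on all the remaining totals of the team bins. Each such bin has at most $\Delta$ inactive colors, so the number of choices is at most
$$B^{q\Delta n'}\mathrm{poly}(N)\le2^{(1+\beta)^2(\Delta/L)N}\mathrm{poly}(N)\le2^{4\beta N}\mathrm{poly}(N).$$
Idle bins have all totals zero, and the totals of the dump follow by subtraction. Discard the branch if a total of the dump is negative or its own flag total is nonzero.

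Now concatenate the statistics into one integer, using for each statistic a radix one larger than its total over all items. Sums of items then produce no carries. We obtain positive integer sizes and bin targets $W_1,\dots,W_n$, both summing to
$$\Sigma\le B^{qL}\mathrm{poly}(N)\le2^{(1+\beta)^2N/n'}\mathrm{poly}(N).$$

Finally, set $W=3\Sigma$ and add items of sizes $W-W_1,\dots,W-W_n$. Each of these exceeds $W/2$, so a partition into loads $W$ has exactly one of them in each bin. Such a partition exists if and only if the original items can meet the targets. By Lemma 7, the input formula is satisfiable if and only if this happens in some branch.

The number of branches is at most $2^{(2+2+1+4)\beta N}\mathrm{poly}(N)$. The theorem follows by choosing $\beta$ with $9\beta\le\zeta$ and $(1+\beta)^2/(1-\beta)\le1+\zeta$. ∎

### 4.3 From Partition to Welfare

*Proof of Theorem 4.* Regard the integers of an $n$-way Partition instance as goods for $n$ identical, symmetric agents. An equal partition has Nash welfare $W$.

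Given any other vector of loads, repeatedly move one unit from a load above $W$ to a load below $W$. The product never decreases, and the last move starts from a permutation of $(W+1,W-1,W,\dots,W)$. Every unequal partition therefore has Nash welfare at most
$$W(1-W^{-2})^{1/n}\le W\Big(1-\frac1{nW^2}\Big).$$
So a $(1-\varepsilon)$-approximation with $\varepsilon=1/(2nW^2)$ decides the instance.

By SETH, choose $k$ such that $k$-SAT has no $O(2^{(1-\gamma)N})$-time algorithm. Apply Theorem 5 with $\zeta=\gamma/3$. For any sufficiently large $n$, an algorithm with the running time in the statement would solve $k$-SAT in time
$$2^{\zeta N+(1+\zeta)(1-2\gamma)N+o(N)}=O(2^{(1-\gamma)N}),$$
a contradiction.

For $n=2$, we use the theorem of Abboud et al. [1]: under SETH, Subset Sum with $m$ integers and target $T$ has no $2^{o(m)}T^{1-\gamma'}$-time algorithm for any $\gamma'>0$. We may assume that all integers are at most $T$ and that their sum $\Sigma$ is at least $T$. Apply the last step of the proof of Theorem 5 to the targets $T$ and $\Sigma-T$. This gives a 2-way Partition instance with $W\le3mT$. An approximation scheme with exponent $1/2-\gamma$ would decide it in time $2^{o(m)}T^{1-2\gamma}(\log T)^{O(1)}$, again a contradiction. ∎

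**Corollary 1.** *Assume SETH, and let $\gamma\in(0,1)$. For every sufficiently large fixed $n$:*

1. *Bin Packing with $m$ items and $n$ bins of capacity $W$ cannot be solved in time $2^{o(m)}W^{(1-\gamma)n}$.*
2. *The egalitarian welfare of $n$ agents with identical additive valuations cannot be $(1-\varepsilon)$-approximated in time $2^{o(m)}(\log V)^{O(1)}(1/\varepsilon)^{(1-\gamma)n}$.*

*Proof.* The $n$-way Partition problem is a special case of Bin Packing. An unequal partition has minimum load at most $W-1$, so the problem is also decided by an egalitarian approximation with $\varepsilon=1/(2W)$. Choose $k$ by SETH for the constant $\gamma/2$, and apply Theorem 5 with $\zeta=\gamma/5$. Either algorithm would solve $k$-SAT in time $2^{\zeta N+(1+\zeta)(1-\gamma)N+o(N)}=O(2^{(1-\gamma/2)N})$. ∎

## 5 Discussion

We gave an FPTAS with exponent $(n-1)/2$ for a fixed number of asymmetric agents with additive valuations. Under SETH, this exponent is optimal for two agents and optimal up to a factor $1+o(1)$ as $n$ grows. Thus unequal entitlements and non-identical valuations do not change the leading term of the exponent, while replacing Nash welfare by egalitarian welfare doubles it.

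Two questions remain open. First, our lower bound for many agents is asymptotic, and does not determine the exponent for any particular $n\ge3$. For three agents, is there an FPTAS whose dependence on $1/\varepsilon$ has exponent below $1$? Second, Theorem 2 pays an extra factor $1/\varepsilon$ for near-linear dependence on $m$. Can one algorithm achieve both the exponent of Theorem 1 and near-linear dependence on the number of goods?
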